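\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\def\N{\mathbb{N}}
\def\X{\mathbb{X}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Necessary and Sufficient Conditions for Epi-Convergence of Sampled Expectation Functions under Varying Measures and Integrands}

\vskip 0.4truecm
Claude. Autonomous unpublished manuscript
\end{center}

\vskip 0.3truecm

\noindent{\bf Abstract}. We determine, up to a constant factor, how many independent observations are needed for sampled expectation functions to epi-converge when both the integrand and the underlying probability change with the sample size. The criterion requires that certain scenario programs be feasible only with exponentially small probability. It involves no semicontinuity, convexity, or entropy condition. The proof rests on a finite-sample inequality, valid for every bounded integrand, between the sampled minimum value and a two-stage program with fewer scenarios. Its error term does not depend on the size of the decision space and is optimal up to an absolute constant. Applications include a deterministic consistency criterion for shape-constrained sieves, a conversion of scenario guarantees into guarantees for expectation constraints, and a short derivation of Szemer\'edi's theorem in sparse random sets from its dense version.

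\baselineskip=15pt

\section{Introduction}

A stochastic optimization problem is usually approximated in two ways at once. The probability is replaced by a sample, and the integrand is replaced by a discretized, smoothed, or sieved version that becomes richer as the sample grows. If it becomes rich too quickly, then minimization exploits the sample and epi-convergence fails. This paper characterizes the sample sizes that prevent such failure.

For a fixed integrand, the subject goes back to Wald \cite{Wald}. Epigraphical laws of large numbers for lower semicontinuous (lsc) integrands appear in \cite{DW,AW,Hess}, and \cite{Perlman} refines Wald's conditions by grouping observations. Sieves are treated in \cite{GH,RW}. Feinberg, Kasyanov, and Royset \cite{FKR} give sufficient conditions for epi-convergence when measures and integrands vary together; see \cite{KR,TR} for later developments. Their lower bounds pass through a minorant of the integrand, such as its Pasch-Hausdorff envelope, which is obtained by minimizing separately in each scenario. Such minorants lose all information when any single scenario can be accommodated by a nearby decision. The other standard route is uniform convergence, as in \cite{NWG}. For a fixed class of functions, it is characterized in \cite{Talagrand} and, in one-sided form, in \cite{VC}. However, epi-convergence can hold without it.

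Our main tool needs neither minorants of this kind nor uniform convergence. Let $f:\Xi\times\X\to[0,1]$ be an integrand and let $\xi_1,\xi_2,\dots$ be independent with distribution $P$. The expected minimum value of the sample average approximation is
\begin{equation}\label{eq:v}
v_n:=\E\Big[\inf_{x\in\X}\frac1n\sum_{i=1}^n f(\xi_i,x)\Big].
\end{equation}
We compare it with a two-stage program. One first buys a \emph{budget}, that is, a measurable $g:\Xi\to[0,+\infty)$, at the price $Pg:=\int g\,dP$. One then observes $m$ scenarios, chooses $x$, and pays $\lambda\ge1$ times the average overrun. The expected overrun and the optimal cost are
\begin{equation}\label{eq:w}
r_m(g):=\E\Big[\inf_{x\in\X}\frac1m\sum_{i=1}^m\big(f(\xi_i,x)-g(\xi_i)\big)_+\Big],
\qquad
w_{m,\lambda}:=\inf_g\big\{Pg+\lambda r_m(g)\big\}.
\end{equation}
We prove that, with an absolute constant $C$,
\[
\sqrt{v_m}\;\le\;\sqrt{w_{m,\lambda}}\;\le\;\sqrt{v_n}+C\sqrt{\lambda m/n}.
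\]
Since $\lambda$ may be large, crude information yields a precise conclusion. If every budget of price at most $\alpha$ is overrun on $m$ scenarios by some fixed amount, however small, then $v_n\ge\alpha-o(1)$ as $n/m\to+\infty$. The bound is uniform in $f$, $P$, and $\X$, so all three may vary. This leads to a parametric Fatou's lemma with the best possible right-hand side, and to a necessary and sufficient condition for epi-convergence.

The closest earlier work known to us is in combinatorics. When $f$ is $\{0,1\}$-valued and $P$ is uniform on a finite set, $v_n$ describes the largest independent set in a random induced subhypergraph. That problem is the subject of the transference theorems in \cite{CG,Schacht} and of the container method \cite{KW,BMS,ST}. In this case, Theorem~B of Campos and Samotij \cite{CS} and a union bound give the qualitative content of our sufficiency result. We borrow from \cite{CS} the idea of describing a solution by a few data points, selected by means of a probabilistic potential. The new elements are the treatment of real-valued integrands on general probability spaces, at a cost that is only logarithmic in the accuracy, and the optimal error term. For the latter, we randomize the selected points, as is done for containers in \cite{Nenadov}, and combine sample compression \cite{LW} with PAC-Bayesian chaining \cite{AB}.

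Section 2 fixes notation. Section 3 contains the inequality, its optimality, and the characterization of epi-convergence. Applications follow in Section 4, and the appendix proves the inequality.

\section{Preliminaries}

Throughout, $\X$ is a nonempty Suslin metric space and $(\Xi,\mathcal F)$ is a measurable space. An \emph{integrand} is an $\mathcal F\otimes\mathcal B(\X)$-measurable function $f:\Xi\times\X\to[0,+\infty]$. Its \emph{expectation function} under a probability $P$ is $E^P[f](x):=Pf(\cdot,x)$. We write $P_n$ for the empirical distribution of $n$ independent observations from $P$. The symbols $\E$ and $\Prob$ refer to sampling, and $a\wedge b:=\min\{a,b\}$.

The projection onto $\Xi^n$ of a measurable subset of $\Xi^n\times\X$ is universally measurable \cite[Theorem III.23]{CV}. We complete all probabilities, so \eqref{eq:v} and \eqref{eq:w} are well defined. So is
\[
p_m(g):=\Prob\big\{\exists x\in\X:\ f(\xi_i,x)\le g(\xi_i),\ i=1,\dots,m\big\},
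\]
which is the probability that a \emph{scenario program} in the sense of \cite{CC} is feasible. When decisions are restricted to a nonempty Borel set $U\subset\X$, which is again a Suslin space, we write $v_n(f,U)$, $r_m(g;f,U)$, $w_{m,\lambda}(f,U)$, and $p_m(g;f,U)$. A superscript $\nu$ indicates sampling from $P^\nu$.

Averaging over subsamples gives $v_n\le v_{n+1}\le\inf E^P[f]$; see \cite{MMW}. Since $f\le g+(f-g)_+$, every budget satisfies
\begin{equation}\label{eq:easy}
v_m\le Pg+r_m(g).
\end{equation}
For $m=1$, one has $w_{1,\lambda}=P\inf_x f(\cdot,x)$. If $f$ is replaced by $f+\kappa d_\X(\cdot,\bar x)$, this is the expected Pasch-Hausdorff envelope at $\bar x$. The envelopes in \cite[Lemma 3.1]{FKR} therefore form the first level of the family \eqref{eq:w}.

We use the bounded differences inequality \cite{McD}. If changing one of $n$ independent observations changes $Z$ by at most $L/n$, then
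\begin{equation}\label{eq:bd}
\Prob\{Z\le\E Z-t\}\le\exp(-2nt^2/L^2),\qquad t\ge0.
\end{equation}

Functions $h^\nu$ on $\X$ \emph{epi-converge} to $h$ if, for every $x$, the lower and upper epi-limits
\[
\liminf_{(\nu,y)\to(+\infty,x)}h^\nu(y)=\sup_{U}\liminf_{\nu\to+\infty}\inf_U h^\nu
\qquad\mbox{and}\qquad
\sup_{U}\limsup_{\nu\to+\infty}\inf_U h^\nu
\]
both equal $h(x)$. Here $U$ ranges over the open neighborhoods of $x$. Both epi-limits are lsc. A limiting statement about random functions holds \emph{in probability} if every subsequence has a further subsequence along which it holds almost surely. Samples belonging to different $\nu$ may depend on each other arbitrarily.

\section{Main Results}

We begin with the finite-sample inequality and show that it cannot be improved. Theorems \ref{th:fatou} and \ref{th:epi} then apply it to varying measures and integrands.

\begin{theorem}\label{th:main}{\rm(comparison inequality)}
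There is an absolute constant $C$ such that, for every integrand $f:\Xi\times\X\to[0,1]$, every probability $P$, all $m,n\in\N$, and all $\lambda\ge1$,
\[
\sqrt{v_m}\le\sqrt{w_{m,\lambda}}\le\sqrt{v_n}+C\sqrt{\lambda m/n}.
\]
\end{theorem}

One can take $C=6\cdot10^4$; we have not tried to optimize it. By scaling, an integrand with values in $[0,L]$ satisfies
\begin{equation}\label{eq:additive}
v_n\ge w_{m,\lambda}-2CL\sqrt{\lambda m/n}.
\end{equation}
We derive Theorem \ref{th:main} from a version that allows a different pair $(m,\lambda)$ at each accuracy.

\begin{theorem}\label{th:chain}{\rm(multiscale comparison)}
Let $f:\Xi\times\X\to[0,1]$ be an integrand, $w\in(0,1]$, and $J\in\N$. Suppose that $m_j\in\N$ and $\lambda_j\ge1$ satisfy $w_{m_j,\lambda_j}\ge(1-2^{-j})w$ for $j=1,\dots,J$. Then, for every $n\in\N$,
\[
w-v_n\le6\cdot2^{-J}w+7200\sqrt{\frac wn}\;\sum_{j=1}^J j\,2^{-j/2}\sqrt{\lambda_jm_j}.
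\]
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The first inequality follows from \eqref{eq:easy}. For the second, we may assume that $w:=w_{m,\lambda}>v_n$. Apply Theorem \ref{th:chain} with $(m_j,\lambda_j)=(m,\lambda)$ and let $J\to+\infty$. Since $\sum_j j2^{-j/2}<8.25$, we obtain $w-v_n\le C\sqrt{w\lambda m/n}$. Finally, $\sqrt w-\sqrt{v_n}\le(w-v_n)/\sqrt w$.
\end{proof}

Theorem \ref{th:chain} also gives rates for a fixed problem. Let $v:=\inf E^P[f]$ and suppose that $v-w_{m,\lambda}=O(m^{-a})$ for some fixed $\lambda$. Taking $w=v$ and $m_j$ of order $2^{j/a}$ shows that $v-v_n$ is $O((\ln^2n/n)^{a/(1+a)})$ if $0<a<1$, and $O(n^{-1/2})$ if $a>1$.

\begin{proposition}\label{pr:sharp}{\rm(optimality)}
For all $m\ge2$, $\lambda\ge11$, and $n\ge\lambda m$, there are a $\{0,1\}$-valued integrand and a probability such that $\sqrt{w_{m,\lambda}}\ge\sqrt{v_n}+\frac1{27}\sqrt{\lambda m/n}$.
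\end{proposition}
\begin{proof}
Let $d:=\lfloor\lambda m/11\rfloor$, so that $d\ge m$ and $d\ge\lambda m/22$. Let $P$ be uniform on $\{1,\dots,d\}\times\{0,1\}$ and let $\X=\{0,1\}^d$. Set $f((i,s),x)=1$ if $x_i\ne s$ and $f((i,s),x)=0$ otherwise.

Consider a budget $g$, which we may assume is at most 1. Put $t_i:=1-\max_sg(i,s)$ and let $\bar t$ be the average of the $t_i$. Then $Pg\ge(1-\bar t)/2$. If both $(i,0)$ and $(i,1)$ are sampled, then every $x$ overruns $g$ by at least $t_i$ at one of them. In a sample of size $m$, this happens with probability at least
\[
m(m-1)(2d)^{-2}(1-1/d)^{m-2}\ge m^2/(8ed^2).
\]
Thus $\lambda r_m(g)\ge\bar t\lambda m/(8ed)\ge\bar t/2$, and $w_{m,\lambda}\ge1/2$.

Let $T$ be the number of occurrences of $(1,0)$ minus that of $(1,1)$ among $n$ observations. Then $v_n=\frac12-\frac d{2n}\E|T|$. We have $\E T^2=n/d\ge1$ and $\E T^4\le4(n/d)^2$, so H\"older's inequality gives $\E|T|\ge\frac12\sqrt{n/d}$. Hence $v_n\le\frac12-\frac14\sqrt{d/n}$, and $\sqrt{1/2}-\sqrt{v_n}\ge\sqrt{d/(32n)}$ proves the claim.
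\end{proof}

Now let $f^\nu:\Xi\times\X\to[0,+\infty]$ be integrands and let $P^\nu$ be probabilities, $\nu\in\N$. Fix integers $m_\nu\ge1$, which serve as a candidate for the critical sample size. We call sample sizes $\{n_\nu\}$ \emph{admissible} if $n_\nu/m_\nu\to+\infty$. The corresponding sampled expectation functions are
\[
F^\nu:=E^{P^\nu_{n_\nu}}[f^\nu].
\]
We say that $\alpha\in[0,+\infty)$ is \emph{rejected at} $x$ if there are an open neighborhood $U$ of $x$ and $K\in\N$ such that, for all large $\nu$,
\begin{equation}\label{eq:reject}
p^\nu_{Km_\nu}(g;f^\nu,U)\le e^{-m_\nu}\quad\mbox{for every budget $g$ with }P^\nu g\le\alpha.
\end{equation}
The \emph{scenario limit} $\sigma(x)$ is the supremum of the numbers rejected at $x$, with $\sup\emptyset:=0$. It depends only on the feasibility of finite systems of inequalities.

For the converse statements, we assume that there are Borel sets $X^\nu\subset\X$ and measurable $b^\nu:\Xi\to[0,+\infty)$ such that
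\begin{equation}\label{eq:ui}
\begin{gathered}
f^\nu(\cdot,x)\le b^\nu\ \mbox{ if }x\in X^\nu,\qquad f^\nu(\cdot,x)\equiv+\infty\ \mbox{ if }x\notin X^\nu,\\
\lim_{L\to+\infty}\limsup_{\nu\to+\infty}P^\nu(b^\nu-L)_+=0.
\end{gathered}
\end{equation}

\begin{theorem}\label{th:fatou}{\rm(optimal parametric Fatou's lemma for samples)}
For arbitrary integrands $f^\nu$ and probabilities $P^\nu$, the following hold.
\begin{itemize}
\item[{\rm(a)}] If $0\le\alpha<\sigma(x)$, then there are an open neighborhood $U$ of $x$ and $c,K'>0$ such that
\[
\Prob\Big\{\inf_UE^{P^\nu_n}[f^\nu]\le\alpha\Big\}\le e^{-cn}\quad\mbox{for all large $\nu$ and all }n\ge K'm_\nu.
\]
Consequently, for admissible sample sizes, it holds in probability that
\begin{equation}\label{eq:fatou}
\liminf_{(\nu,y)\to(+\infty,x)}F^\nu(y)\ge\sigma(x)\quad\mbox{for all }x\in\X.
\end{equation}
\item[{\rm(b)}] Assume \eqref{eq:ui}, and let $x\in\X$ and $s\in[0,+\infty]$. If $\liminf_{(\nu,y)\to(+\infty,x)}F^\nu(y)\ge s$ in probability for all admissible sample sizes, then $s\le\sigma(x)$.
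\end{itemize}
\end{theorem}
\begin{proof}
(a) Choose $\beta>\alpha$ that is rejected at $x$, with corresponding $U$ and $K$, and let $\nu$ be large. Put
\[
\eps:=(\beta-\alpha)/3,\qquad L:=32K\beta,\qquad m:=Km_\nu.
\]
Let $g$ be a budget with $P^\nu g\le\beta-\eps$. Draw $2m$ observations. Let $N$ be the smallest number of inequalities whose deletion makes the system $f^\nu(\xi_i,\cdot)\le g(\xi_i)+\eps$, $i\le2m$, solvable in $U$.

We claim that $\E N\ge m_\nu/8$. Otherwise, $N\le m_\nu/4$ with probability at least $1/2$. On this event, a uniformly chosen set of $m$ indices avoids the deleted ones with probability
\[
\prod_{i=0}^{N-1}\frac{m-i}{2m-i}\ge3^{-N}.
\]
The chosen observations form an independent sample of size $m$. Hence $p^\nu_m(g+\eps;f^\nu,U)\ge\frac123^{-m_\nu/4}>e^{-m_\nu}$, contrary to \eqref{eq:reject}.

If a point $y$ violates the $i$th inequality, then either $g(\xi_i)+\eps\ge L$ or $(f^\nu(\xi_i,y)\wedge L)-g(\xi_i)>\eps$. By Markov's inequality,
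\[
\frac{m_\nu}8\le\E N\le2m\Big(\frac\beta L+\frac{r^\nu_{2m}(g;f^\nu\wedge L,U)}\eps\Big).
\]
Thus $r^\nu_{2m}(g;f^\nu\wedge L,U)\ge\eps/(32K)$. With $\lambda:=L/\eps$, every budget therefore has either price above $\beta-\eps$ or overrun cost at least $\beta$. This shows that $w^\nu_{2m,\lambda}(f^\nu\wedge L,U)\ge\beta-\eps$. By \eqref{eq:additive}, there is $K'$, independent of $\nu$, such that
\[
v^\nu_n(f^\nu\wedge L,U)\ge\beta-2\eps=\alpha+\eps\quad\mbox{for }n\ge K'm_\nu.
\]
Now \eqref{eq:bd} gives the first assertion, with $c=2\eps^2/L^2$.

Since $\X$ is separable, for each rational $\alpha\ge0$ countably many of these neighborhoods cover $\{\sigma>\alpha\}$. Every subsequence has a further subsequence along which $\sum e^{-cn_\nu}<+\infty$ for all $c>0$. Along it, \eqref{eq:fatou} holds almost surely by the Borel-Cantelli lemma.

(b) Let $0\le\alpha<\gamma<\beta<s$, and let $U_K$ be the open ball with center $x$ and radius $1/K$. We claim that, for some $K\in\N$,
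\begin{equation}\label{eq:diag}
v^\nu_{Km_\nu}(f^\nu,U_K)\ge\beta\quad\mbox{for all large }\nu.
\end{equation}
Otherwise, there are $\nu_1<\nu_2<\cdots$ such that the inequality fails for each pair $(K,\nu_K)$. The sample sizes $n_\nu:=Km_\nu$, $\nu_K\le\nu<\nu_{K+1}$, are admissible. Along a subsequence, $\liminf_K\inf_{U_K}F^{\nu_K}\ge s$ almost surely. This contradicts the classical Fatou's lemma, because these nonnegative variables have expectations below $\beta$.

Fix $K$ as in \eqref{eq:diag} and write $U=U_K$. If $U$ meets $X^\nu$, then truncation at $L$ lowers $v_n^\nu(f^\nu,U)$ by at most $P^\nu(b^\nu-L)_+$. If not, then the truncated value equals $L$. By \eqref{eq:ui} and monotonicity in $n$, there is $L$ such that $v^\nu_n(f^\nu\wedge L,U)\ge\gamma$ for all large $\nu$ and all $n\ge Km_\nu$.

For a budget with $P^\nu g\le\alpha$, put
\[
Z:=\inf_UE^{P_n^\nu}[f^\nu\wedge L]-P_n^\nu(g\wedge L).
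\]
Then $\E Z\ge\gamma-\alpha$, whereas $Z\le0$ whenever the scenario program for $g$ is feasible in $U$. By \eqref{eq:bd},
\[
p_n^\nu(g;f^\nu,U)\le\exp\big(-n(\gamma-\alpha)^2/(2L^2)\big).
\]
Taking $n$ to be a large fixed multiple of $m_\nu$ shows that $\alpha$ is rejected at $x$.
\end{proof}

\begin{theorem}\label{th:epi}{\rm(characterization of epi-convergence)}
Suppose that \eqref{eq:ui} holds and that $E^{P^\nu}[f^\nu]$ epi-converges to $\phi$. Then the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $F^\nu$ epi-converges to $\phi$ in probability for all admissible sample sizes;
\item[{\rm(b)}] $\sigma\ge\phi$, that is, for every $x\in\X$, each $\alpha\in[0,\phi(x))$ is rejected at $x$.
\end{itemize}
If these hold, the $b^\nu$ are uniformly bounded, and the admissible sample sizes satisfy $n_\nu/\ln\nu\to+\infty$, then $F^\nu$ epi-converges to $\phi$ almost surely.
\end{theorem}
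\begin{proof}
Theorem \ref{th:fatou}(b) shows that (a) implies (b). Assume (b). By \eqref{eq:fatou}, it remains to bound the upper epi-limit.

Choose countably many points $x_k$ such that the pairs $(x_k,\phi(x_k))$ form a dense subset of $\{(x,\phi(x)):\phi(x)<+\infty\}$. For each $k$, take $x_k^\nu\to x_k$ with $E^{P^\nu}[f^\nu](x_k^\nu)\to\phi(x_k)$. For large $\nu$ we have $x_k^\nu\in X^\nu$, and then, for every $L>0$,
\[
\E\big|F^\nu(x_k^\nu)-E^{P^\nu}[f^\nu](x_k^\nu)\big|\le L/\sqrt{n_\nu}+2P^\nu(b^\nu-L)_+.
\]
Thus $F^\nu(x_k^\nu)\to\phi(x_k)$ in probability. Every subsequence has a further subsequence along which this holds almost surely for all $k$. Along it, the upper epi-limit is at most $\phi$ at each $x_k$. Being lsc, it is at most $\phi$ everywhere.

Under the additional assumptions, the error probabilities from Theorem \ref{th:fatou}(a) and \eqref{eq:bd} are summable along the whole sequence.
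\end{proof}

The assumed epi-convergence of $E^{P^\nu}[f^\nu]$ is a deterministic property, for which \cite[Theorem 3.7]{FKR} gives conditions. Theorem \ref{th:epi} decides whether it survives sampling. The theorem does not identify the epi-limit when $n_\nu$ is comparable to $m_\nu$. In that regime, the sampled minimum value can depend on the ratio, as it does in the proof of Proposition \ref{pr:sharp}.

\section{Applications}

The applications below concern minimum values of integrands with values in $[0,1]$. Local statements follow by restricting decisions to a neighborhood. Since Theorem \ref{th:main} does not depend on the spaces $\Xi$ and $\X$, they may vary with $\nu$ as well.

\subsection{Sieves with Shape Constraints}

We say that $f$ has \emph{order} $k$ if every unsolvable finite system of inequalities $f(\xi_i,\cdot)\le y_i$ has an unsolvable subsystem with at most $k$ members.

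For example, let $\X$ consist of all $L$-Lipschitz functions from a compact metric space $(S,d)$ to $[0,1]$. Let $f((u,z),x)=\rho(z,x(u))$, where $\rho(z,\cdot)$ is lsc and quasi-convex. Each inequality that is solvable on its own confines $x(u_i)$ to an interval $[a_i,b_i]$. The system is solvable if and only if $a_i\le b_j+Ld(u_i,u_j)$ for all $i,j$, as one sees from the function $1\wedge\min_j\{b_j+Ld(\cdot,u_j)\}$. Thus $f$ has order 2, whatever $L$ and $S$ are. The same holds for monotone functions on a finite partially ordered set.

For integrands of bounded order, the criterion becomes deterministic. Fix $k$. A \emph{conflict} for a budget $g$ is a tuple $(\xi_1,\dots,\xi_k)$ for which the system $f(\xi_i,\cdot)\le g(\xi_i)$, $i\le k$, is unsolvable. Let $c_m(g)$ be the supremum of $\mu(\Xi^k)$ over symmetric measures $\mu$ that are concentrated on conflicts and whose $j$-dimensional marginals satisfy
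\begin{equation}\label{eq:spread}
\mu_j\le m^{j-1}P^{\otimes j},\qquad j=1,\dots,k.
\end{equation}
These bounds are analogous to the degree conditions in \cite{BMS,ST}. Rescaling $\mu$ shows that $c_m(g)\le c_{Km}(g)\le K^{k-1}c_m(g)$ for $K\in\N$.

\begin{proposition}\label{pr:sieve}{\rm(deterministic criterion)}
For integrands $f^\nu$ with values in $[0,1]$, probabilities $P^\nu$, and $\alpha\in(0,1]$, consider the statements:
\begin{itemize}
\item[{\rm(a)}] $\liminf_\nu v^\nu_{n_\nu}\ge\alpha$ for all admissible sample sizes;
\item[{\rm(b)}] $\liminf_\nu\,\inf\{c^\nu_{m_\nu}(g):P^\nu g\le\beta\}>0$ for every $\beta\in[0,\alpha)$.
\end{itemize}
Then {\rm(b)} implies {\rm(a)}. If every $f^\nu$ has order $k$, then they are equivalent.
\end{proposition}
\begin{proof}
We first show that, for $m\ge k$ and $\eps>0$,
\begin{equation}\label{eq:rc}
r_m(g)\ge2^{-k-2}k^{-k}\eps\,c_m(g+\eps).
\end{equation}
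Let $\mu$ be as in the definition of $c_m(g+\eps)$, with density $q$ relative to $P^{\otimes k}$. Given the sample, mark each $k$-element set $T\subset\{1,\dots,m\}$ independently with probability $2^{-k-1}m^{1-k}q(\xi_T)$.

Condition on $\xi_T$ and on $T$ being marked. By \eqref{eq:spread}, the expected number of other marked sets that meet $T$ is at most
\[
\sum_{j=1}^{k-1}\binom kjm^{k-j}\,2^{-k-1}m^{1-k}\,m^{j-1}\le\frac12.
\]
Hence the expected number of marked sets that meet no other marked set is at least
\[
2^{-k-2}\binom mkm^{1-k}\mu(\Xi^k)\ge2^{-k-2}k^{-k}m\,\mu(\Xi^k).
\]
On each of these disjoint sets, every $x$ overruns $g$ by more than $\eps$. This proves \eqref{eq:rc}.

Assume (b), and let $0<\eps<\beta<\alpha$. By \eqref{eq:rc}, for large $\nu$ the overrun $r^\nu_{km_\nu}(g)$ is bounded away from zero, uniformly over budgets with $P^\nu g\le\beta-\eps$. Thus $w^\nu_{km_\nu,\lambda}\ge\beta-\eps$ for a fixed $\lambda$, and \eqref{eq:additive} gives (a).

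Next, let $f$ have order $k$ and let $m\ge k$. In a sample of size $m$, greedily select a maximal family of disjoint $k$-element index sets that form conflicts. Let $N$ be its size. Either fewer than $k$ indices remain, in which case $m\le2kN$, or the remaining inequalities are solvable. In both cases, some $x$ has total overrun at most $2kN$.

List each selected set in random order, and let $m\mu(B)$ be the expected number of selected tuples in $B$. Then $\mu$ is symmetric and concentrated on conflicts. It satisfies \eqref{eq:spread}, because there are at most $m^j$ ordered $j$-tuples of distinct indices. Therefore $c_m(g)\ge\E N/m\ge r_m(g)/(2k)$.

Assume (a), and let $\beta<\gamma<\alpha$. The diagonal argument used for \eqref{eq:diag} gives $K\ge k$ such that $v^\nu_{Km_\nu}\ge\gamma$ for large $\nu$. If $P^\nu g\le\beta$, then $r^\nu_{Km_\nu}(g)\ge\gamma-\beta$ by \eqref{eq:easy}. Hence $c^\nu_{m_\nu}(g)\ge K^{1-k}(\gamma-\beta)/(2k)$.
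\end{proof}

If the true minimum values tend to $\alpha$, then by \eqref{eq:bd} statement (a) says that the sampled minimum values converge to $\alpha$ in probability.

As an illustration, take a $\Delta$-regular bipartite graph with $N$ lower and $N$ upper vertices, and order the vertices along its edges. Label the lower vertices 1 and the upper vertices 0. Let $P$ be uniform and let $f$ be the error of a monotone classifier. A constant classifier has error $1/2$. Each edge with both ends in $\{g<1\}$ is a conflict. The uniform probability on edges, taken in both directions, has marginals $P$ and density $2N/\Delta$. Restricting it to conflicts gives $c_m(g)\ge1-2Pg$ for $m=\lceil2N/\Delta\rceil$. Thus the sampled minimum value is consistent when $n\Delta/N\to+\infty$. In contrast, uniform convergence fails when $n=o(N)$, because a classifier equal to 1 on the upper vertices is arbitrary on the lower ones.

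\subsection{Expectation Constraints}

Consider minimizing a Borel function $f_0$ subject to $E^P[f](x)\le\tau$, where $\tau\ge0$. The sampled constraint may admit decisions whose objective values are out of reach in the actual problem. The next result excludes such decisions using only a constant probability of detection by scenario programs.

\begin{proposition}\label{pr:scen}{\rm(from scenario programs to sample averages)}
Let $U=\{f_0\le z\}$ be nonempty, $\alpha>\tau$, and $\pi\in(0,1]$. Suppose that $p_m(g;f,U)\le1-\pi$ whenever $Pg\le\alpha$. Then
\[
\sqrt{v_n(f,U)}\ge\sqrt\alpha-Cm/\sqrt{\pi n}.
\]
If $n\ge4C^2m^2\pi^{-1}(\sqrt\alpha-\sqrt\tau)^{-2}$, then, with probability at least $1-\exp(-n(\alpha-\tau)^2/8)$, every $x$ with $E^{P_n}[f](x)\le\tau$ satisfies $f_0(x)>z$.
\end{proposition}
\begin{proof}
Let $\eps:=\alpha-Pg>0$. With probability at least $\pi$, the scenario program for $g+\eps$ is infeasible in $U$. Hence $r_m(g;f,U)\ge\pi\eps/m$. It follows that $w_{m,m/\pi}(f,U)\ge\alpha$, and Theorem \ref{th:main} gives the first claim. For the stated $n$, we have $\sqrt{v_n(f,U)}\ge(\sqrt\alpha+\sqrt\tau)/2$. Thus $v_n(f,U)-\tau\ge(\alpha-\tau)/4$, and \eqref{eq:bd} applies.
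\end{proof}

The quadratic dependence on $m$ is necessary. Take the integrand in the proof of Proposition \ref{pr:sharp}, with arbitrary $d$. If $Pg\le1/4$, then $g<1$ on both elements of at least half of the pairs $\{(i,0),(i,1)\}$. By the birthday argument, $m=O(\sqrt d)$ observations contain such a pair with probability at least $1/2$. On the other hand, $v_n\le n/(2d)$, because only observations whose partners are also sampled need to incur a cost.

\subsection{Extremal Problems in Sparse Random Sets}

Proposition \ref{pr:sieve} recovers the random version of Szemer\'edi's theorem, due to Conlon and Gowers \cite{CG} and Schacht \cite{Schacht}. Fix $k\ge3$, let $N$ be a large prime, and let $P$ be uniform on $\mathbb Z_N$. Let $\X$ consist of the subsets of $\mathbb Z_N$ that contain no nonconstant $k$-term arithmetic progression. Set $f(\xi,x)=0$ if $\xi\in x$ and $f(\xi,x)=1$ otherwise. Here $\inf_xf(\cdot,x)\equiv0$, so minimizing scenario by scenario gives no information.

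If $Pg\le\beta<1$, then the set $\{g<1\}$ has density at least $1-\beta$. By Szemer\'edi's theorem and the averaging argument of Varnavides \cite{Sz,Var}, it contains a fraction $c(k,\beta)>0$ of all nonconstant $k$-term progressions. Each of them is a conflict.

Let $\mu$ be one half of the distribution of a uniformly chosen nonconstant progression, listed in random order, and restrict $\mu$ to conflicts. Before this restriction, any two coordinates are uniform among distinct pairs. Hence $\mu_1\le P$ and $\mu_j\le N^{j-2}P^{\otimes j}$ for $j\ge2$. Thus \eqref{eq:spread} holds with $m=\lceil N^{1-1/(k-1)}\rceil$, and $v_n\to1$ when $n/m\to+\infty$. In other words, with probability tending to one, every progression-free set contains only $o(n)$ of the $n$ sampled points.

\appendix

\section{Proof of Theorem \ref{th:chain}}\label{app}

Rounding $f$ up to a multiple of $1/N$ does not decrease $w_{m,\lambda}$ and increases $v_n$ by at most $1/N$. We may therefore assume that $f$ takes finitely many values. All minima below are then attained.

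This also settles measurability. For each $k$ and each vector $z$ of values of $f$, the set
\[
\big\{(\zeta_1,\dots,\zeta_k):\ \exists x\in\X\mbox{ with }f(\zeta_i,x)=z_i,\ i\le k\big\}
\]
is universally measurable. Every quantity below is obtained from the indicators of these sets by arithmetic operations, comparisons, finite minima, and integration with respect to $P$. It is therefore jointly universally measurable in the points on which it depends. Universally measurable budgets are allowed in \eqref{eq:w}, since they agree $P$-a.e.\ with measurable ones.

The proof builds a lower bound $\ell$ for the losses of a sampled minimizer, while maintaining a set $A$ that contains this minimizer. The next lemma proposes an increment $\psi$ for $\ell$. The increment at least halves the distance from $P\ell$ to a target, and each observation that contradicts it increases a bounded potential.

\begin{lemma}\label{lm:step}
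Let $m\in\N$, $\lambda\ge1$, $D:=\lambda m$, and $t\le w_{m,\lambda}$. Let $A\subset\X$ be a nonempty set defined by finitely many inequalities of the form $f(\xi,\cdot)\le y$. Let $\ell:\Xi\to[0,1]$ be a budget with $u:=t-P\ell>0$. To each such pair $(A,\ell)$ one can assign a number $S(A,\ell)$ and a function $\psi$ with $0\le\psi\le1-\ell$ such that:
\begin{itemize}
\item[{\rm(a)}] $u\le2P\psi$ and $u\le S(A,\ell)\le4P\psi$;
\item[{\rm(b)}] if $x\in A$ and $\xi\in\Xi$ satisfy $(f(\xi,x)-\ell(\xi))_+<\psi(\xi)$, then
\[
A':=\{x'\in A:\ f(\xi,x')\le\ell(\xi)+\psi(\xi)\}
\]
contains $x$, and $S(A',\ell)\ge(1+\frac1{4D})S(A,\ell)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\varphi(\xi,x):=(f(\xi,x)-\ell(\xi))_+$ and $A(\xi,y):=\{x\in A:\varphi(\xi,x)\le y\}$. Let $\zeta_1,\dots,\zeta_m$ be independent with distribution $P$. For nonempty $B$, define
\[
\Phi_i(B):=\min_{x\in B}\sum_{l\ne i}\varphi(\zeta_l,x),\qquad R(B):=\E\Phi_i(B).
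\]
The number $R(B)$ does not depend on $i$. Define
\begin{equation}\label{eq:h}
h(\xi):=\min\big\{y+\lambda[R(A(\xi,y))-R(A)]:\ y\ge0,\ A(\xi,y)\ne\emptyset\big\}.
\end{equation}
The choice $y=1-\ell(\xi)$ shows that $0\le h\le1-\ell$. Let $y(\xi)$ be the smallest minimizer, and let $c(\xi)\ge0$ be the corresponding difference in brackets. Thus $h=y+\lambda c$.

Let $x^*$ minimize $\sum_{l=1}^m\varphi(\zeta_l,\cdot)$ over $A$. For each $i$,
\[
\varphi(\zeta_i,x^*)+\Phi_i(A)\le\sum_{l=1}^m\varphi(\zeta_l,x^*)\le y(\zeta_i)+\Phi_i\big(A(\zeta_i,y(\zeta_i))\big).
\]
Since $\Phi_i$ does not decrease when the set shrinks,
\[
\big(\varphi(\zeta_i,x^*)-y(\zeta_i)\big)_+\le\Phi_i\big(A(\zeta_i,y(\zeta_i))\big)-\Phi_i(A).
\]
Given $\zeta_i$, the right-hand side has expectation $c(\zeta_i)$. Summing over $i$ gives $r_m(\ell+y)\le Pc$ and $\E\sum_i\varphi(\zeta_i,x^*)\le m(Py+Pc)$. Consequently,
\[
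t\le w_{m,\lambda}\le P\ell+Py+\lambda Pc=P\ell+Ph,\qquad R(A)\le mPh.
\]

Now set
\[
\psi:=(h-Ph/2)_+,\qquad S(A,\ell):=u+R(A)/m.
\]
Then $u\le Ph\le2P\psi$ and $u\le S(A,\ell)\le2Ph$, which proves (a). In (b), we have $\psi(\xi)>0$, so $h(\xi)-\psi(\xi)=Ph/2$. Moreover, $A'=A(\xi,\psi(\xi))$ contains $x$. By \eqref{eq:h}, $R(A')-R(A)\ge Ph/(2\lambda)$. Hence $S$ increases by at least $Ph/(2D)\ge S(A,\ell)/(4D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:chain}]
Put $D_j:=\lambda_jm_j$. Draw $\xi_1,\dots,\xi_n$. Let $\hat x$ minimize $E^{P_n}[f]$, with the lexicographically smallest vector of sampled losses, and write $\hat f:=f(\cdot,\hat x)$. Only the values $\hat f(\xi_i)$ are used, and $\E P_n\hat f=v_n$.

\medskip
\noindent\emph{Step 1: construction of approximate minorants.}
We carry out runs $j=1,\dots,J$ in turn. Run $j$ uses Lemma \ref{lm:step} with $(m_j,\lambda_j)$ and $t=(1-2^{-j})w$, and starts from $(A,\ell)=(\X,0)$. An index is \emph{fresh} if it has not been selected in this run or an earlier one.

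As long as $t-P\ell>2^{-j}t$, let $\psi$ be given by the lemma, put
\[
e_i:=\big(\psi(\xi_i)-(\hat f(\xi_i)-\ell(\xi_i))_+\big)_+\quad\mbox{for fresh }i,
\]
and take one of the following steps.
\begin{itemize}
\item \emph{Raise.} If $\sum e_i\le2^{-j}nP\psi$, replace $(A,\ell)$ by $(\X,\ell+\psi)$.
\item \emph{Cut.} Otherwise, select a fresh index $i$ at random, with probability proportional to $e_i$. Replace $A$ by the set $A'$ of Lemma \ref{lm:step}(b) for $\xi=\xi_i$.
\end{itemize}
We always have $\hat x\in A$. Each raise at least halves $u=t-P\ell$, so run $j$ has at most $j$ raises. There are at most $n$ cuts, so the run ends. Let $G_j$ be its final $\ell$, let $k_j$ be its number of cuts, and put $G_0:=0$. Then $0\le G_j\le1$, and we claim that
\begin{align}
PG_j&\ge(1-2^{1-j})w,\label{eq:a1}\\
P_n(G_j-\hat f)_+&\le2^{-j}PG_j+(k_1+\dots+k_j)/n,\label{eq:a2}\\
k_j&\le D_j(11j+5PG_j/w).\label{eq:a3}
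\end{align}

The stopping rule gives \eqref{eq:a1}. For \eqref{eq:a2}, note that a raise increases $(\ell-\hat f)_+$ at $\xi_i$ by at most $e_i$. The indices that are still fresh at the end of the run therefore contribute at most $2^{-j}PG_j$. Each other index contributes at most $1/n$.

For \eqref{eq:a3}, consider the consecutive cuts that precede a raise by $\psi$. The number $u$ is constant during these cuts. By Lemma \ref{lm:step} and the bound $\ln(1+\frac1{4D_j})\ge\frac1{5D_j}$, there are at most $5D_j\ln(4P\psi/u)$ of them. If the raise is not the last one, then $P\psi<u$, and this number is at most $7D_j$. For the last raise, $P\psi\le PG_j$ and $u>2^{-j-1}w$. Since $\ln(2z)\le z$, the number is then at most $D_j(7+4j+5PG_j/w)$. Adding these bounds gives \eqref{eq:a3}.

\medskip
\noindent\emph{Step 2: change of measure.}
Fix $j$ and $\theta\in(0,1/2]$, and put $H:=G_j-G_{j-1}$. We show that
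\begin{equation}\label{eq:pac}
\E[PH-P_nH]\le\theta\,\E P_nH^2+\frac1{n\theta}\sum_{s=1}^j(s+3s\,\E k_s).
\end{equation}

Record runs $1,\dots,j$ as a word, with the letter 0 for a raise and the letter $i$ for a cut at index $i$. Conversely, any fixed word $\omega$ without repeated nonzero letters can be replayed on the sample by taking the listed steps, without reference to $\hat x$. The replay, including the times at which runs end, depends only on those $\xi_i$ whose indices occur in $\omega$. Call $\omega$ \emph{open} if its replay produces no empty set and run $j$ has not yet ended. Call it \emph{closed} if its replay produces no empty set and run $j$ ends with its last letter.

Give an open or closed word the weight $\pi_\omega$, defined as the product of one factor per letter. The factor is $1/2$ for a raise and $\psi(\xi_i)/(2nP\psi)$ for a cut at $i$, where $\psi$ is the current function. Give all other words weight zero. If $i$ does not occur in $\omega$, then $\xi_i$ is independent of the replay of $\omega$, so the factor for appending $i$ has conditional expectation $1/(2n)$. Summing over the next letter $a$ yields
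\[
\sum_a\E\pi_{\omega a}\le\E[\pi_\omega;\ \omega\mbox{ is open}].
\]
The empty word has weight 1. Induction on the length therefore gives
\begin{equation}\label{eq:kraft}
\sum_\omega\E[\pi_\omega;\ \omega\mbox{ is closed}]\le1.
\end{equation}

In the actual construction, a cut in run $s$ selects $i$ with probability at most $2^s\psi(\xi_i)/(nP\psi)$, because $e_i\le\psi(\xi_i)$. This is $2^{s+1}$ times its factor. A raise has probability at most twice its factor. Hence, given the sample, a closed word $\omega$ is recorded with probability at most $\pi_\omega e^{\Lambda}$, where
\[
\Lambda:=\sum_{s=1}^j(s+2sk_s)
\]
is computed from the replay. Words that are not closed are never recorded.

For a closed word, compute $H$ from the replay as well, and put
\[
Z:=\sum_{i\notin\omega}\big(\theta PH-\theta H(\xi_i)-\theta^2H(\xi_i)^2\big).
\]
Condition on the observations whose indices occur in $\omega$. Then $H$ is fixed and the summands are independent. Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, the exponential of each summand has expectation at most $e^{\theta PH}(1-\theta PH)\le1$.

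Together with \eqref{eq:kraft}, this shows that the recorded word satisfies $\E e^{Z-\Lambda}\le1$. By Jensen's inequality, $\E Z\le\E\Lambda$. Each of the $k_1+\dots+k_j$ summands omitted from $Z$ is at most $2\theta\le1$. Restoring them and dividing by $n\theta$ proves \eqref{eq:pac}.

\medskip
\noindent\emph{Step 3: chaining.}
Put
\[
\delta_j:=\frac{49}{nw}\sum_{s=1}^js^2D_s,\qquad\theta_j:=\sqrt{2^j\delta_j},\qquad\Sigma:=\sum_{j=1}^J2^{-j}\theta_j.
\]
Subadditivity of the square root and summation of a geometric series give
\[
\Sigma\le\frac{24}{\sqrt{nw}}\sum_{s=1}^Js\,2^{-s/2}\sqrt{D_s}.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
w-v_n\le w(6\cdot2^{-J}+300\Sigma).
\end{equation}
We may assume that $v_n\le w$ and $\Sigma\le1/200$, since otherwise \eqref{eq:goal} is trivial.

Suppose first that $\theta_J\le1/16$. Since $\theta_{j+1}\ge\sqrt2\,\theta_j$, we have $\sum_j\theta_j\le1/4$ and $\delta_j\le2^{-j}/256$. For $0\le j\le J$, let $a_j:=\E PG_j$ and $b_j:=\E[PG_j-P_nG_j]$. Put
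\[
M:=\max\{w,a_1,\dots,a_J\},\qquad B:=\max_{0\le j\le J}b_j\ge0.
\]
By \eqref{eq:a3}, $\E k_s\le16sD_sM/w$. The sum in \eqref{eq:pac} is thus at most $nM\delta_j$. By \eqref{eq:a2},
\begin{equation}\label{eq:excess}
\E P_n(G_j-\hat f)_+\le M(2^{-j}+\delta_j)\le1.01\cdot2^{-j}M.
\end{equation}
Using \eqref{eq:a1} and $v_n\le w$, we turn this into a two-sided bound:
\[
\E P_n|G_j-\hat f|=v_n-a_j+b_j+2\,\E P_n(G_j-\hat f)_+\le B+5\cdot2^{-j}M.
\]
The bound also holds for $j=0$. Since $|G_j-G_{j-1}|\le1$, it follows that
\[
\E P_n(G_j-G_{j-1})^2\le2B+15\cdot2^{-j}M.
\]
Now \eqref{eq:pac} with $\theta=\theta_j$ gives
\[
b_j-b_{j-1}\le2B\theta_j+16M2^{-j}\theta_j.
\]
Summing yields $B\le B/2+16M\Sigma$, so $B\le32M\Sigma$. By \eqref{eq:excess},
\[
a_j\le v_n+32M\Sigma+1.01\cdot2^{-j}M,\qquad j=1,\dots,J.
\]
Hence $M\le w+0.665M$, and $M\le3w$. Taking $j=J$ and using \eqref{eq:a1}, we obtain
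\begin{equation}\label{eq:last}
w-v_n\le w(6\cdot2^{-J}+96\Sigma).
\end{equation}

Finally, suppose that $\theta_J>1/16$. Since $\theta_1\le2\Sigma<1/16$, there is a largest index $J'<J$ with $\theta_{J'}\le1/16$. Then \eqref{eq:last} holds with $J'$ in place of $J$. Moreover,
\[
2^{-J'}\le32\cdot2^{-J'-1}\theta_{J'+1}\le32\Sigma.
\]
Thus $w-v_n\le288w\Sigma$, and \eqref{eq:goal} follows.
\end{proof}

\end{document}
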